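# Negation and the Limits of Dichotomy for the Shapley Value with Exogenous Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value measures the contribution of a fact to the answer of a database query. For conjunctive queries with safe negation and no self-joins, computing it is either in polynomial time or #P-hard, even when some relations are declared exogenous. We show that whether this dichotomy survives self-joins depends on negation.

For every polynomial-time decidable family of bounded-width CNF formulas, we construct a single conjunctive query with safe negation, over a schema with exogenous relations, whose Shapley value is polynomial-time equivalent to weighted model counting on that family. Hence, unless FP = #P, some queries have intermediate complexity and tractability is undecidable. For unions of conjunctive queries, one negated atom suffices for intermediate complexity.

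In contrast, we prove a dichotomy for all unions in which no relation occurs both positively and negatively. It allows self-joins, constants and exogenous relations, as well as purely endogenous relations that are not negated. We also give a union that is #P-hard in general but tractable on purely endogenous databases.

## 1 Introduction

The contribution of a fact to a query answer has been measured by responsibility [17], by causal effect [20], and by the Shapley value [16]. For the last of these, the *endogenous* facts are the players of a cooperative game, and the *exogenous* facts are taken as given. A central goal is a dichotomy that classifies every fixed query as either tractable or #P-hard.

Livshits et al. [16] proved such a dichotomy for Conjunctive Queries (CQs) without self-joins. Reshef, Kimelfeld and Livshits [19] extended it to safe negation and to *exogenous relations*, which may hold only exogenous facts. For illustration, consider

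$$q() \text{ :- } \mathrm{Supplier}(s),\ \mathrm{Ships}(s,c),\ \neg\mathrm{Licensed}(c).$$

This query is #P-hard in general, and it is tractable when Ships and Licensed are exogenous. Reshef et al. left open the classification of queries with self-joins, and the effect of declaring relations *endogenous*.

Later work tied the Shapley value to probabilistic databases. Deutch et al. [7] reduced it to probabilistic query evaluation, which has a dichotomy for Unions of CQs (UCQs) [6, 14]. Bienvenu et al. [3] gave converse reductions. They obtained a dichotomy for constant-free unions of connected CQs, and partial results for negation and for purely endogenous databases. The same authors studied other measures for queries with negation [4]. None of these results classifies queries that combine self-joins with declared relations.

We show that, unless FP = #P, the dichotomy of [19] for exogenous relations has *no* extension to self-joins. The reason is a universality theorem (Theorem 3.1). Weighted model counting on any polynomial-time decidable family of bounded-width CNF formulas is equivalent to the Shapley value of one fixed, constant-free CQ with safe negation. A classification of these queries would therefore classify all such counting problems. Assuming FP ≠ #P, we deduce that intermediate queries exist and that tractability is undecidable. Under the same assumption, we construct an intermediate union with just one negated atom (Theorem 4.1).

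That negated atom uses a relation that also occurs positively, and this is necessary. Reshef et al. call a query *polarity consistent* if no relation occurs with both signs. We prove a dichotomy for all polarity-consistent unions, with any exogenous relations and with any endogenous relations that are not negated (Theorem 5.3). Endogenous declarations change the frontier: one UCQ that is #P-hard in general becomes tractable when all its relations are endogenous (Proposition 5.8).

Several of our techniques have precedents. The diagonalization is Ladner's [15]. Encoding computations to rule out a dichotomy goes back to Feder and Vardi [9]; see also [5]. Here the queries have no disequality, and the input may give every non-exogenous fact an arbitrary status. Merging a union into one query is in the spirit of single-rule Datalog simulations [10]. The dichotomy proof uses inclusion–exclusion as in [6], and interpolation as in [8, 21], but does not rely on an earlier dichotomy theorem.

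Section 2 gives the terminology. Section 3 proves the universality theorem, and Section 4 derives the failure of the dichotomy. Section 5 treats polarity-consistent queries, and Section 6 concludes. Some proofs are in the Appendix.

## 2 Preliminaries

### Databases and Queries

A database $D$ is a finite set of facts, partitioned into exogenous facts $D_x$ and endogenous facts $D_n$. A *world* of $D$ is a set $W$ with $D_x\subseteq W\subseteq D$. The schema declares each relation *exogenous*, *endogenous* or *unrestricted*. Relations of the first two kinds may contain only facts of that kind. All databases respect the declarations.

A CQ$^\neg$ is an existentially quantified conjunction of atoms and negated atoms in which every variable occurs in a positive atom. Constants and self-joins are allowed. There is no equality or disequality predicate. A UCQ$^\neg$ is a finite union of CQ$^\neg$s. It is *polarity consistent* if no relation occurs both positively and negatively anywhere in the union.

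### The Shapley Value

Add the endogenous facts to $D_x$ in uniformly random order. The value $\mathrm{Shapley}(D,q,f)$ is the expected change in the truth value of $q$ when $f$ is added. Owen's formula [18] gives

$$\mathrm{Shapley}(D,q,f)=\int_0^1\Big(\Pr{}_p[q\mid f\text{ present}]-\Pr{}_p[q\mid f\text{ absent}]\Big)\,dp, \tag{1}$$

where every other endogenous fact is present independently with probability $p$.

We write $\mathrm{Shapley}(q)$ for the problem of computing this value from $D$ and $f$. In the problem $\mathrm{PQE}(q)$, facts have independent rational probabilities, equal to 1 in exogenous relations, and we compute the probability of $q$. Both problems are in $\mathrm{FP}^{\#\mathrm P}$.

All reductions are polynomial-time Turing reductions. The integrand in (1) is a polynomial in $p$, so interpolation reduces $\mathrm{Shapley}(q)$ to $\mathrm{PQE}(q)$ [7].

## 3 Simulating Weighted Model Counting

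A *family* is a polynomial-time decidable set $\mathcal C$ of CNF formulas whose clauses have at most $k$ literals, for some constant $k$. In the problem $\mathrm{WMC}(\mathcal C)$, we are given $\varphi\in\mathcal C$ and a rational probability $\pi_v\in[0,1]$ for each variable $v$. The goal is to compute $\Pr[\varphi]$.

**Theorem 3.1.** *For every family $\mathcal C$ there is a constant-free CQ$^\neg$ $q$, over a schema with one unrestricted relation and otherwise only exogenous relations, such that $\mathrm{Shapley}(q)$, $\mathrm{PQE}(q)$ and $\mathrm{WMC}(\mathcal C)$ are polynomial-time equivalent. The query is computable from $k$ and a clocked polynomial-time machine for $\mathcal C$.*

The difficulty is the upper bound. The query must be no harder than $\mathrm{WMC}(\mathcal C)$ on *every* database, including damaged encodings of formulas. We therefore connect each clause to its variables through the run of an automaton that checks the entire encoding. If the encoding is damaged, its clauses become independent.

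### 3.1 Tapes and Configurations

After increasing $k$ by one, we may assume that every clause has the form

$$\neg v_1\vee\dots\vee\neg v_k\vee v_{k+1}\vee\dots\vee v_{2k},$$

with repetitions allowed. To achieve this, take new variables $t,u$ and add the literals $\neg t$ and $u$ to each clause as often as needed. The new formula has probability $1-\pi_t(1-\pi_u)(1-\Pr[\varphi])$, so the counting problems are equivalent.

The *word* of $\varphi\in\mathcal C$ consists of an endmarker $\vdash$, the formula, the accepting computation of the machine for $\mathcal C$ on it, and an endmarker $\dashv$. A special letter begins each clause. These *valid* words are computable in polynomial time and form a logspace language. Every logspace language is recognized by a deterministic two-way finite automaton with several heads [11].

A *tape* is a finite set of cells with a partial injective successor function, a partial function $\mathit{link}$, and a partial assignment of letters. A *segment* is a sequence of successive cells that spells a valid word. Distinct segments are disjoint, because endmarkers occur only at the ends. A cell is *good* if it begins a clause in a segment.

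We use an automaton with $h$ heads. For each $j\in\{1,\dots,2k\}$ it has a separate set of states, with a start state $s_j$ and a final state. When started in $s_j$ with all heads on a cell $x$, it acts as follows.

1. Head 1 never moves.
2. The other heads check that $x$ begins a clause, find the nearest endmarkers on both sides, and check that they enclose a valid word.
3. If all checks succeed, head 2 moves to the first occurrence in the formula of the $j$th variable of the clause. A spare head left on $x$ is used to compare names. The automaton then enters the final state.

If $x$ is not good, the run blocks or loops without reaching the final state.

We add two more states, $\mathit{stop}$ and $\mathit{feed}$. A *configuration* $(s;x_1,\dots,x_h)$ consists of a state and $h$ cells. There are three kinds of *steps*:

- a transition of the automaton, provided that every head is on a letter and the required moves exist;
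- a step from a final state to $(\mathit{stop};x_2,\dots,x_2)$, provided that every head is on a letter;
- a step from $(\mathit{feed};u,\dots,u)$ to $(\mathit{stop};\mathit{link}(u),\dots,\mathit{link}(u))$.

At most one step leaves each configuration, and none leaves the state $\mathit{stop}$. The connected components of the step graph are called *classes*. Let $K_j(x)$ be the class of $(s_j;x,\dots,x)$. The formula $\Phi$ of the tape has the classes as its variables, and it has the following clause for every cell $x$:

$$\neg K_1(x)\vee\dots\vee\neg K_k(x)\vee K_{k+1}(x)\vee\dots\vee K_{2k}(x).$$

**Lemma 3.2.** *The formula $\Phi$ is a conjunction of variable-disjoint parts. Each segment contributes a copy of its formula $\varphi\in\mathcal C$, and each cell that is not good contributes a single clause.*

*Proof.* Since steps form a partial function, two configurations are in the same class exactly when their forward runs meet. Until it reaches $\mathit{stop}$, the run from $(s_j;x,\dots,x)$ records $x$ in head 1 and $j$ in its state. Hence runs from different starts can meet only in the state $\mathit{stop}$.

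If $x$ is not good, its runs never reach that state, so its classes occur in no other clause. If $x$ is good, the run ends with all heads on the first occurrence of the corresponding variable. Two such runs meet exactly when they concern the same variable of the same segment. ∎

### 3.2 Encoding Tapes in Databases

We use an exogenous ternary relation $\mathrm{Fn}$, where $\mathrm{Fn}(m,x,y)$ is read as "function $m$ maps $x$ to $y$". There are constants $\mathtt{eq},\mathtt{right},\mathtt{left},\mathtt{link},\mathtt{letter}$, and one constant for each letter and each state. The *violations* are the query

$$V_0() \text{ :- } \mathrm{Fn}(m,x,y),\ \mathrm{Fn}(m,x',y'),\ \mathrm{Fn}(\mathtt{eq},x,x'),\ \neg\mathrm{Fn}(\mathtt{eq},y,y')$$

and the ground queries $\mathrm{Fn}(\mathtt{eq},c,c')$ for different letters or states $c,c'$. A database is *legal* if no violation holds.

A legal database defines a tape. Call a value $a$ *active* if $\mathrm{Fn}(\mathtt{eq},a,a)$ holds. Setting $m=\mathtt{eq}$ in $V_0$ shows that $\mathrm{Fn}(\mathtt{eq},\cdot,\cdot)$ is an equivalence on active values: take $x=x'=y'$ for symmetry and $x=y$ for transitivity. Its equivalence classes are the cells.

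Since $V_0$ fails, every $m$ induces a partial function on cells. Let $y$ be the successor of $x$ if $\mathtt{right}$ maps $x$ to $y$ and $\mathtt{left}$ maps $y$ to $x$. The function $\mathit{link}$ is given by $\mathtt{link}$. A cell has letter $a$ if $\mathtt{letter}$ maps it to the cell of the constant $a$. Since the ground violations fail, letters are unique and different states lie in different cells.

A tuple $(z,a_1,\dots,a_h)$ of active values *represents* the configuration whose state lies in the cell of $z$ and whose heads are on the cells of the $a_i$. Representation, equality of configurations, and steps are all expressed by positive existential formulas over $\mathrm{Fn}$. So there is such a formula $\gamma(\bar x_1,\dots,\bar x_{2k})$ stating that all state constants are active, and that the tuples represent configurations $c_1,\dots,c_{2k}$ satisfying one of two conditions:

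- $c_1=\dots=c_k$ and $c_{k+1}=\dots=c_{2k}$, and these two configurations are equal or joined by a step in either direction;
- for some cell $x$, we have $c_j=(s_j;x,\dots,x)$ for all $j$.

Let $P$ be an unrestricted relation of arity $h+1$, and define

$$Q_{\rm main}=\exists\bar x_1\cdots\bar x_{2k}\ \Big(\gamma\wedge\bigwedge_{j\le k}P(\bar x_j)\wedge\bigwedge_{j>k}\neg P(\bar x_j)\Big).$$

If some state constant is inactive, $Q_{\rm main}$ is false. Otherwise, it is false exactly when $P$ is constant on the representatives of each class and the resulting assignment satisfies $\Phi$.

**Lemma 3.3.** *On legal databases, $\mathrm{PQE}(Q_{\rm main})$ reduces to $\mathrm{WMC}(\mathcal C)$, and $\mathrm{WMC}(\mathcal C)$ reduces to $\mathrm{Shapley}(Q_{\rm main})$.*

*Proof.* For the first reduction, compute the tape and its classes. For each class, let $\alpha$ be the probability that all its $P$-facts are present, and $\beta$ the probability that all are absent. Facts outside the database have probability zero.

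If some $\alpha+\beta$ is zero, then $\Pr[\neg Q_{\rm main}]=0$. Otherwise, this probability is $\prod(\alpha+\beta)$ times the probability of $\Phi$ under the weights $\alpha/(\alpha+\beta)$. By Lemma 3.2, the latter is a product of values of $\mathrm{WMC}(\mathcal C)$ and probabilities of single clauses.

For the second reduction, write $\pi_v=\alpha_v/(\alpha_v+\beta_v)$ with nonnegative integers. We must compute

$$N=\sum_{a\models\varphi}\ \prod_v\alpha_v^{a_v}\beta_v^{1-a_v}.$$

Call $v$ *free* if $\alpha_v\beta_v\ne0$. Let $\ell$ be a prime that divides no nonzero $\alpha_v$ or $\beta_v$, and let $g$ be a primitive root modulo $\ell$.

Encode the word of $\varphi$ in a legal database in which all state and letter constants are active and every cell is a single value. Adding an unlettered cell linked to the first occurrence of $v$ adds exactly one configuration to the class of $v$, and none to the classes of other variables. With fewer than $\ell$ such cells per variable, we arrange that the class of each free $v$ has a size $n_v$ with

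$$g^{n_v}\equiv\alpha_v/\beta_v\pmod\ell.$$

Make the $P$-facts of these classes endogenous. Make those of variables with $\beta_v=0$ exogenous, and omit all other $P$-facts. The clauses of cells that are not good are then satisfied, since they contain negative literals. With $n=\sum_{v\text{ free}} n_v$, the probability that $Q_{\rm main}$ is false is

$$Z(p)=(1-p)^nG\Big(\frac p{1-p}\Big),\qquad G(\lambda)=\sum_a\lambda^{\sum_{v\text{ free}}n_va_v}.$$

Here $a$ ranges over the satisfying assignments that give every non-free variable its forced value.

To obtain $Z$, add an unlettered cell $y$ and $j+1$ further cells linked to it. Make their $j+1$ $\mathit{feed}$ facts endogenous, and omit the $\mathit{stop}$ fact of $y$. By (1), each new fact has Shapley value $\int_0^1(1-p)^jZ(p)\,dp$. The values for $j=0,\dots,n$ determine $Z$, since the Gram matrix of $1,1-p,\dots,(1-p)^n$ is nonsingular.

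We thus obtain $G$. Modulo $\ell$, the number $N$ equals $G(g)$ times the product of the free $\beta_v$ and the nonzero weights of the other variables. Polynomially many primes of polynomial magnitude determine $N$ by the Chinese remainder theorem. ∎

### 3.3 From a Union to a Single Query

We now complete the proof of Theorem 3.1. Write $Q_{\rm main}$ as $\exists\bar x\,(\gamma_0(\bar x)\wedge\Lambda(\bar x))$, where $\bar x$ includes the quantified variables of $\gamma$. Here $\Lambda$ is the conjunction of the $P$-literals. The formula $\gamma_0$ is quantifier-free and has the conjunct $\mathrm{Fn}(\mathtt{eq},v,v)$ for every variable $v$.

Take a new exogenous relation $\mathrm{Cl}(z,\bar x)$ and a tuple $\bar d$ of distinct new constants. Add the violations

$$\mathrm{Cl}(z,\bar x)\wedge\neg\mathrm{Cl}(z,\bar d)\wedge\neg\gamma_0(\bar x),$$

$$\mathrm{Cl}(z,\bar x)\wedge\neg\mathrm{Cl}(z,\bar d)\wedge\gamma_0(\bar y)\wedge\neg\mathrm{Cl}(z,\bar y).$$

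In disjunctive normal form, these are unions of safe CQ$^\neg$s. If they fail, then every *slice* $\{\bar x:\mathrm{Cl}(z,\bar x)\}$ is empty, or contains $\bar d$, or equals the set defined by $\gamma_0$.

Let $V_1,\dots,V_M$ list all the violations, old and new. Discard any that contains both an atom and its negation. Give $\mathrm{Fn}$ and $\mathrm{Cl}$ an extra first attribute, the *switch*. Write $V_i^z$ for $V_i$ with fresh variables and with switch $z$ in every atom. Take new constants $1,o,o_1,\dots,o_M$ and an exogenous relation $\mathrm{Sel}$. Define

$$\mathrm{Base}=\mathrm{Cl}(1,o,\bar d)\wedge\bigwedge_i\Big(V_i^{o_i}\wedge\mathrm{Sel}(o,o_1,\dots,o_{i-1},1,o_{i+1},\dots,o_M)\Big),$$

$$q_0() \text{ :- } \mathrm{Base},\ \Lambda(\bar d),\ \mathrm{Sel}(z_0,z_1,\dots,z_M),\ V_1^{z_1},\dots,V_M^{z_M},\ \mathrm{Cl}(1,z_0,\bar x),\ \Lambda(\bar x).$$

This is a single safe CQ$^\neg$.

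*Upper bound.* On an arbitrary database there are three cases, distinguished by the exogenous relations alone.

1. Base fails. Then $q_0$ is false.
2. Base holds and some $V_i^1$ holds. Choose the $i$th Sel tuple of Base and $\bar x=\bar d$. This shows that $q_0$ is equivalent to $\Lambda(\bar d)$.
3. Base holds and no $V_i^1$ holds. Then the part of the database with switch 1 is legal, and each of its slices has one of the three forms above. So, whichever values $z_0$ can take, $q_0$ is equivalent to false, to $\Lambda(\bar d)$, or to $\Lambda(\bar d)\wedge Q_{\rm main}$.

Conditioning on $\Lambda(\bar d)$ only sets some probabilities to 0 or 1. Hence Lemma 3.3 reduces $\mathrm{PQE}(q_0)$ to $\mathrm{WMC}(\mathcal C)$.

*Lower bound.* Put a given legal database under switch 1. Give Cl the slice $\{\bar d\}$ at $z=o$ and the slice defined by $\gamma_0$ at $z=1$. Put the canonical database of the positive atoms of $V_i$ under switch $o_i$. Let Sel contain the tuples in Base and the tuple $(1,o_1,\dots,o_M)$. Add the positive atoms of $\Lambda(\bar d)$ as exogenous facts.

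No $V_i^1$ holds, so only the last Sel tuple can be used. Thus $q_0$ agrees with $Q_{\rm main}$ in every world, and the Shapley values are equal.

*Removing constants.* Replace the constants of $q_0$ by variables, and append the tuple of these variables to every atom. Call the result $q$. The lower bound is preserved by appending the original constants to all facts.

For the upper bound, group the facts by their appended tuple. The groups are independent, and $q$ holds exactly when $q_0$ holds in some group, with its constants interpreted by that tuple. The interpretation need not be injective, but the upper-bound arguments never assumed that it is. In particular, two coinciding letters or states are either inactive or trigger a ground violation.

Finally, $\mathrm{Shapley}(q)$ reduces to $\mathrm{PQE}(q)$, which closes the cycle of reductions. Every construction above is effective. ∎

### Remarks

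For PQE, the theorem has a converse. The negation of the lineage of a fixed UCQ$^\neg$ is a bounded-width CNF. If we add a tautological clause naming each fact of the database, these formulas form a family whose WMC problem is equivalent to PQE. So the complexities of PQE for CQ$^\neg$s with exogenous relations are *exactly* those of families, up to polynomial-time equivalence.

The theorem also gives unexpected tractable queries. The formulas that describe perfect matchings of planar graphs of degree at most four form a family. The corresponding query has a polynomial-time Shapley value, by Kasteleyn's Pfaffian algorithm [13].

## 4 Failure of the Dichotomy

**Theorem 4.1.** *Assume $\mathrm{FP}\ne\#\mathrm P$, and consider schemas with one unrestricted relation and otherwise only exogenous relations.*

1. *For some constant-free CQ$^\neg$ $q$, the problem $\mathrm{Shapley}(q)$ is neither in FP nor #P-hard.*
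2. *The same holds for some UCQ$^\neg$ with exactly one negated atom.*
3. *It is undecidable whether $\mathrm{Shapley}(q)$ is in FP for a given constant-free CQ$^\neg$ $q$.*

*All three statements also hold for PQE.*

We use the following form of Ladner's argument [15], proved in Appendix A. For a function $F$ whose inputs include a unary parameter, let $F_Y$ agree with $F$ when the parameter is in $Y\subseteq\mathbb N$, and be zero otherwise.

**Lemma 4.2.** *Let $L$ and $U$ be computable. Suppose that $L_Y$ is #P-hard for every cofinite $Y$, and that $U_Y$ is in FP for every finite $Y$. If $\mathrm{FP}\ne\#\mathrm P$, then there is a set $Y$, decidable in polynomial time on unary input, such that $L_Y\notin\mathrm{FP}$ and $U_Y$ is not #P-hard.*

*Proof of Theorem 4.1.* For (1), let both $L$ and $U$ be weighted model counting on 3-CNFs, with the length of the formula as the parameter. Apply Theorem 3.1 to the 3-CNFs whose length is in the resulting set $Y$.

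For (3), given a Turing machine $T$, take the 3-CNFs $\varphi$ such that $T$ halts on the empty input within $|\varphi|$ steps. This family is empty if $T$ never halts, and cofinite otherwise. So the query computed by Theorem 3.1 is tractable exactly when $T$ never halts.

For (2), we keep $V_0$ as the only disjunct with negation. The equality constraints along the runs are replaced by the positive constraint that two adjacent configurations are never both present. Appendix A gives the details. ∎

## 5 Polarity-Consistent Queries

Throughout this section, $q$ is a polarity-consistent UCQ$^\neg$ in which no negated relation is declared endogenous.

### 5.1 The Dichotomy

We first complement the negated relations, as done in [19] for exogenous ones. Replace each negated relation $N$ by a positive relation $N^+$ with the same declaration. This gives a UCQ $Q$.

Over the domain of the database, the exogenous facts of $N^+$ are the tuples missing from $N$, and its endogenous facts are those of $N$. An endogenous $N^+$-fact is present exactly when its $N$-fact is absent. The translation works in both directions, and safety ensures that it preserves the query answer.

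Each endogenous fact $f$ of a database for $Q$ is now present with probability $\pi_f\in\{p,1-p\}$, determined by its relation. For a function $\chi$ on sets of facts, let $\chi\langle D\rangle$ be its expectation over the worlds of $D$. This is a polynomial in $p$. Let $\partial_f$ denote the difference between forcing $f$ present and forcing it absent. By (1), $\mathrm{Shapley}(q)$ is equivalent to computing $\int_0^1\partial_fQ\langle D\rangle\,dp$.

Let $A$ be a finite set of values that contains the set $A_0$ of constants of $Q$. Write $\mathrm{out}(f)$ for the set of values of $f$ outside $A$. A fact is *inner* if this set is empty, and *outer* otherwise.

An *$A$-pattern* is a nonempty finite set of atoms with constants from $A$, such that every atom has a variable and the atoms are connected through variables. It *occurs* in $W$ if it maps to $W$ with all variables sent outside $A$. An *$A$-test* is the 0/1 function stating that none of a finite list of $A$-patterns occurs. We identify tests that are equal as functions.

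A test $\psi$ ignores inner facts and has two further properties:

- **Multiplicativity.** If $W$ and $W'$ share no value outside $A$, then $\psi(W\cup W')=\psi(W)\psi(W')$. Hence distinct tests are linearly independent, by Dedekind's lemma on characters.
- **Monotonicity.** If $W$ maps to $W'$ by a homomorphism that fixes $A$ and keeps other values outside $A$, then $\psi(W)\ge\psi(W')$.

Let $\chi$ be either $\neg Q$ or a test for a subset of $A$. For sets $I$ of inner facts and $W$ of outer facts, there is a unique finite expansion

$$\chi(I\cup W)=\sum_\psi c_\psi(I)\,\psi(W) \tag{2}$$

over distinct $A$-tests, with no $c_\psi$ identically zero. To obtain it, split into cases according to which variables map to which values of $A$. Then $\chi$ is a Boolean function of inner facts and single-pattern tests. Expand it as a multilinear polynomial, and note that a product of tests is a test.

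The tests in (2) are the *$A$-factors* of $\chi$. A *factor of $q$* is an $A$-factor of $\neg Q$ for some $A$.

**Lemma 5.1.** *If $\psi$ is an $A$-factor of $\neg Q$ and $A'\supseteq A$, then every $A'$-factor $\psi'$ of $\psi$ is an $A'$-factor of $\neg Q$.*

*Proof.* Let $W_0$ be a set of outer facts that avoids $A'\setminus A$. Adding a disjoint copy of $W_0$ multiplies $\psi$ by $\psi(W_0)$, and it multiplies $\psi'$ by $\psi'(W_0)$. By linear independence, these two numbers are equal. So $\psi'$ determines $\psi$.

When the expansions of the $A$-factors are substituted into (2), the test $\psi'$ therefore arises only from $\psi$. Its coefficient is a product of two nonzero functions of disjoint sets of facts, so it is nonzero. ∎

Fix a test $\psi$ and $p\in(0,1)$, and write $Z(D)=\psi\langle D\rangle(p)$. If $\psi(D_x)=1$, then $Z(D)>0$. In that case, for a set $F$ of endogenous outer facts of $D$, define

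$$\Delta(D,F)=\sum_{X\subseteq F}(-1)^{|X|}\log Z(D\setminus X).$$

For $g\notin F$ we have $\Delta(D,F\cup\{g\})=\Delta(D,F)-\Delta(D\setminus\{g\},F)$. This implies:

(∗) If $\Delta(D,F)\ne0$ and $F'\subseteq F$, then $\Delta(D',F')\ne0$ for some $D'$ obtained by deleting facts of $F\setminus F'$.

**Definition 5.2.** An $A$-test is *centered* if $\Delta(D,F)=0$ for all $p\in(0,1)$, all $D$ with $\psi(D_x)=1$, and all nonempty $F$ whose facts have no common value outside $A$.

For example, the test that forbids $R(x),S(x,y),T(y)$ is not centered when none of these relations is exogenous. Taking $D=F=\{R(a),S(a,b),T(b)\}$ gives $\Delta=\log(1-p^3)$. The definition quantifies over databases that respect the declarations, so centeredness depends on them.

**Theorem 5.3.** *Let $q$ be a polarity-consistent UCQ$^\neg$ in which no negated relation is declared endogenous. If every factor of $q$ is centered, then $\mathrm{Shapley}(q)$ is in FP. Otherwise, it is $\mathrm{FP}^{\#\mathrm P}$-complete.*

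### 5.2 Algorithm for the Tractable Cases

Fix a rational $p\in(0,1)$. By (2) with $A=A_0$, it suffices to evaluate factors. Let $\psi$ be an $A$-factor and $D$ a database of outer facts. If $\psi(D_x)=0$ or $D_n=\emptyset$, return $\psi(D_x)$.

Otherwise, put $\kappa(S)=\Delta(D_x\cup S,S)$. Möbius inversion gives

$$\log Z(D)=\sum_{\emptyset\ne S\subseteq D_n}\kappa(S).$$

Since $\psi$ is centered, only sets $S$ with a common value outside $A$ contribute. For a nonempty set $T$ of values outside $A$, let $D_T$ consist of $D_x$ and the endogenous facts that contain all of $T$. Inclusion–exclusion over the common values of each $S$ yields

$$Z(D)=\prod_{T\ne\emptyset}Z(D_T)^{(-1)^{|T|+1}}. \tag{3}$$

Only subsets $T$ of some $\mathrm{out}(f)$ with $f\in D_n$ matter, and there are linearly many of them. To compute $Z(D_T)$, expand $\psi$ over $A\cup T$ and recurse. By Lemma 5.1, the resulting tests are again factors of $q$.

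In every recursive call, each endogenous fact contains all of $A\setminus A_0$. The depth is therefore bounded by the maximum arity, and only finitely many expansions occur up to renaming. All numbers have polynomial length, so the running time is polynomial.

Evaluating at $|D|+1$ points gives the polynomial $Q\langle D\rangle$. The Shapley value follows from

$$\partial_fQ\langle D\rangle=\big(Q\langle D\rangle-Q\langle D\setminus\{f\}\rangle\big)/\pi_f.$$

### 5.3 Hardness

The first step, proved in Appendix B, gives access to each factor separately.

**Lemma 5.4.** *For every factor $\psi$ of $q$, computing the polynomial $\psi\langle D\rangle$ reduces to $\mathrm{Shapley}(q)$.*

Let $\psi$ be an $A$-factor that is not centered. By continuity, this is witnessed at a rational $p$, which we fix. We show that the dependence between facts can be stretched over arbitrary distances.

Let $g$ be an endogenous fact of a database $D$ of outer facts, and put $K=\mathrm{out}(g)$. Split $D$ into the set $J$ of facts $f$ with $\mathrm{out}(f)\subseteq K$ and the remainder $D'$. The *$n$-star* consists of $J$ and $n$ copies of $D'$ that share only the values in $A\cup K$. Its exogenous part maps onto $D_x$, so it passes the test whenever $D_x$ does.

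**Lemma 5.5.** *Suppose that $\Delta(D,F\cup\{g\})\ne0$ for a nonempty $F\subseteq D'$. Then $\Delta(D^*,F^*)\ne0$ for some star $D^*$, possibly with endogenous facts deleted, and some set $F^*$ of the following form.*

- *If $|F|=1$, it consists of two different copies of the fact in $F$.*
- *If $|F|\ge2$, it consists of one copy of each fact in $F$, not all from the same copy of $D'$.*

*Proof.* Suppose not. By (∗), $\Delta$ then vanishes on every set that contains such an $F^*$.

Let $S_n$ be the $n$-star, either always with $g$ or always without it. Let $F_i$ be the $i$th copy of $F$. For $X\subseteq F$, let $X^{\rm all}$ be the set of all copies of facts in $X$. Define

$$r(n)=\Delta(S_n,F_1),\qquad s(n)=\sum_{X\subseteq F}(-1)^{|X|}\log Z(S_n\setminus X^{\rm all}).$$

Möbius inversion gives $\log Z(S_n\setminus Y)=\sum_{G\subseteq Y}(-1)^{|G|}\Delta(S_n,G)$. Substituting this, we get

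$$s(n)=\sum_G(-1)^{|G|+|F|}\Delta(S_n,G),$$

where $G\subseteq F^{\rm all}$ contains at least one copy of every fact in $F$. Such a $G$ either equals some $F_i$ or contains a set $F^*$. By symmetry, $s(n)=n\,r(n)$.

Call a finite sum $\sum_ia_i\theta_i^n$ with all $\theta_i>0$ an *exponential sum*. Expand $\psi$ over $A\cup K$. Tests that fail on $D'_x$ contribute nothing, and the others have positive expectation on every database obtained by deleting endogenous facts of $D'$. So each value of $Z$ in $r(n)$ and $s(n)$ is an exponential sum for all $n\ge1$. Hence $e^{r(n)}$ and $e^{s(n)}$ are ratios of exponential sums. A nonzero ratio of this kind is asymptotic to $a\theta^n$ for some $a\ne0$ and $\theta>0$.

In particular, $s(n)=O(n)$, so $e^{r(n)}$ tends to a constant $c>0$. If $r$ is not constant, then $e^{r(n)}/c-1\sim a\theta^n$ with $a\neq0$ and $\theta<1$. From $s(n)=n\,r(n)$ we then obtain

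$$e^{s(n)}/c^n-1\sim a\,n\,\theta^n.$$

This is impossible for a ratio of exponential sums. Thus $s(n)=n\,r(1)$.

The two versions of $s(n)$, with and without $g$, therefore differ by $n\,\Delta(D,F\cup\{g\})$. But adding $g$ multiplies every value of $Z$ by a factor in $[1-\pi_g,1]$. So this difference is bounded, a contradiction. ∎

The *distance* between facts $f$ and $g$ is the distance between $\mathrm{out}(f)$ and $\mathrm{out}(g)$ in the Gaifman graph of $D$ restricted to the values outside $A$.

**Lemma 5.6.** *There are databases with facts $f,g$ at arbitrarily large distance such that $\Delta(D,\{f,g\})\ne0$.*

*Proof.* Choose a witness $(D,F)$ against centeredness at $p$ with $|F|$ minimum. Then $|F|\ge2$. By (∗), every nonempty proper subset of $F$ has a common value outside $A$.

Suppose that $|F|\ge3$, and pick $g\in F$. No other $f\in F$ has $\mathrm{out}(f)\subseteq\mathrm{out}(g)$, since a value common to $F\setminus\{g\}$ would then be common to $F$. Apply Lemma 5.5 to $F\setminus\{g\}$. The resulting $F^*$ meets two copies of $D'$. Any common value of $F^*$ outside $A$ therefore lies in $\mathrm{out}(g)$ and is common to $F$. So $F^*$ has no such value and is a smaller witness, a contradiction.

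Hence $F=\{f,g\}$, at distance at least one. Lemma 5.5 gives two copies of $f$ with nonzero $\Delta$. Every path between them passes through $\mathrm{out}(g)$, so the distance at least doubles. Repeating this step proves the lemma. ∎

**Lemma 5.7.** *If $\Delta(D,\{f,g\})\ne0$ and the distance between $f$ and $g$ exceeds the number of variables in every pattern of $\psi$, then computing $Z$ is #P-hard.*

The proof, in Appendix B, is by reduction from counting maximum cuts. Lemmas 5.4, 5.6 and 5.7 complete the proof of Theorem 5.3.

### 5.4 The Effect of Endogenous Relations

Consider relations $R(x)$, $T(y)$ and $S_1(x,y),\dots,S_8(x,y)$. We abbreviate a CQ by its indices, so that $R12$ stands for $R(x),S_1(x,y),S_2(x,y)$. Let

$$Q^*=R12\ \vee\ 23\ \vee\ 134\ \vee\ 34578\ \vee\ 456\ \vee\ 567\ \vee\ 678T.$$

**Proposition 5.8.** *If all relations are endogenous, then $\mathrm{Shapley}(Q^*)$ is in FP. If $S_1$ is instead exogenous or unrestricted, then it is $\mathrm{FP}^{\#\mathrm P}$-complete.*

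*Proof.* Fix $p\in(0,1)$ and write $\bar p=1-p$. Given the $R$- and $T$-facts, the pairs $(a,b)$ are independent. Each pair contributes to $\Pr[\neg Q^*]$ an entry of a $2\times2$ matrix, indexed by the truth values of $R(a)$ and $T(b)$. If all these matrices have rank one, the probability factors over the individual $R$- and $T$-facts. Interpolation then gives the Shapley value.

If some $S_i(a,b)$ is missing from the database, the remaining disjuncts no longer connect $R$ to $T$. The matrix then has rank one.

Suppose that all eight facts are in the database. Let $H(i,j)$ be the probability that the five middle disjuncts fail, given $S_3=i$ and $S_5=j$. Then

$$H(0,0)=1,\qquad H(1,0)=\bar p(1-p^2),\qquad H(0,1)=\bar p+p\bar p^2,$$

$$H(1,1)=\bar p\,\big[\bar p(1-p^2)+p\bar p^2(1-p^2)\big]=H(1,0)\,H(0,1).$$

So $S_3$ and $S_5$ are independent when we condition on the failure of the middle disjuncts. Under this conditioning, the event $S_1S_2$ implies $S_3=0$, and given $S_3=0$ the facts $S_1,S_2$ are unconstrained. Likewise, $S_6S_7S_8$ implies $S_5=0$, and given $S_5=0$ the facts $S_6,S_7,S_8$ are unconstrained. Hence the events $S_1S_2$ and $S_6S_7S_8$ are independent, and the matrix again has rank one.

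If $S_1(a,b)$ is exogenous, then $H(1,0)=\bar p^2$ and $H(1,1)=\bar p^2(1-p^2)$. This gives $H(1,1)-H(1,0)H(0,1)=p^2\bar p^3\ne0$, and the same argument shows that the matrix has rank two. So the $\emptyset$-factor $\neg Q^*$ is not centered, as witnessed by $F=\{R(a),T(b)\}$. Theorem 5.3 applies. ∎

Amarilli and Kimelfeld [2] showed that counting satisfying subsets is hard for every unsafe self-join-free CQ. Kenig and Suciu [14] asked whether this extends to all unsafe UCQs, and Amarilli [1] conjectured that it does. The query $Q^*$ is unsafe, since a path of disjuncts connects $R$ to $T$. The proof above with $p=1/2$ therefore gives a negative answer, unless FP = #P.

## 6 Concluding Remarks

With self-joins and exogenous relations, polarity-consistent unions have a dichotomy for the Shapley value. Unless FP = #P, one negated atom over a relation that also occurs positively is enough to lose it. With several negated atoms, a single CQ$^\neg$ can match weighted model counting on any polynomial-time family of bounded-width formulas.

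Several questions are not settled here. We have not shown that centeredness is decidable, and Theorem 5.3 does not cover negated endogenous relations. The negative results use an exogenous relation with both polarities, so they say nothing about queries in which only non-exogenous relations occur with both. We also have not determined how many negated atoms a single CQ$^\neg$ needs for intermediate complexity.

## A Details for Section 4

### Proof of Lemma 4.2

Enumerate the clocked polynomial-time oracle machines as $M_0,M_1,\dots$. We define a function $r$ with $r(0)=0$, and put $Y=\{n:r(n)\text{ is even}\}$.

To compute $r(n+1)$, first compute the earlier values and put $i=\lfloor r(n)/2\rfloor$. Then spend $n$ steps searching the inputs, in order, for an error of $M_i$:

- If $r(n)$ is even, look for an input on which $M_i$, with the empty oracle, differs from $L_Y$.
- If $r(n)$ is odd, look for an input on which $M_i$, with oracle $U_Y$, differs from #SAT.

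The search meets only parameters at most $n$, for which membership in $Y$ is already known. Put $r(n+1)=r(n)+1$ if an error is found, and $r(n+1)=r(n)$ otherwise. This takes polynomial time.

If $r$ stabilizes at an even value, then $Y$ is cofinite and $L_Y\in\mathrm{FP}$. If it stabilizes at an odd value, then $Y$ is finite and #SAT reduces to $U_Y\in\mathrm{FP}$. Both cases contradict $\mathrm{FP}\ne\#\mathrm P$. So $r$ is unbounded, and every machine fails at both tasks. ∎

### Proof of Theorem 4.1(2)

Let $L$ count the independent sets of a graph without isolated vertices, with the number of edges as the parameter. This problem is #P-hard [21].

The input of $U$ is a parameter $n$ and a graph with vertex probabilities that becomes a forest after deleting at most $n$ edges. Its output is the probability that the random vertex set is independent. For fixed $n$ the treewidth is bounded, so this is in FP. Take $Y$ from Lemma 4.2.

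Encode each graph whose number of edges is in $Y$ as a formula with one clause $\neg u\vee v$ per edge. Use the automaton of Section 3.1 for this family, with $k=1$. With a parity bit and an idle step, we ensure that every successful run has an even number of configurations before $\mathit{stop}$.

Let $\Gamma$ be the graph on configurations whose edges are the steps, together with an edge between the two start configurations of each cell. Let $\gamma'$ be a positive existential formula stating that all state constants are active and that two tuples represent adjacent vertices of $\Gamma$. The query $q$ is the union of the violations of Section 3.2 and

$$\exists\bar x\bar y\,\big(\gamma'(\bar x,\bar y)\wedge P(\bar x)\wedge P(\bar y)\big).$$

Its only negated atom is the one in $V_0$.

Call a configuration *occupied* if one of its $P$-facts is present. These events are independent. On an illegal database, $q$ is true. On a legal one with an inactive state constant, $q$ is false. In the remaining case, $q$ is false exactly when the occupied configurations form an independent set of $\Gamma$.

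*Upper bound.* A class is a tree if it contains a $\mathit{stop}$ configuration, and it has at most one cycle in any case. By the proof of Lemma 3.2, a segment that encodes a graph with $n\in Y$ edges contributes a forest plus $n$ edges. Every other component of $\Gamma$ has at most two independent cycles. Hence $\mathrm{PQE}(q)$ reduces to $U_Y$.

*Lower bound.* Encode a graph $G$, and keep only the configurations on the runs from good cells. They induce a subdivision $\Gamma_G$ of $G$ in which each edge $e$ has an even number $2t_e$ of internal vertices.

By adding values equivalent to the state constants, we can give each configuration $c$ any number $m_c$ of endogenous $P$-facts. It is then unoccupied with probability $(1-p)^{m_c}$. Let $Z(p)$ be the resulting probability of $\neg q$.

Add an unlettered cell. Give one of its start configurations an exogenous $P$-fact, and give the other $j+1$ endogenous $P$-facts. Each of the latter has Shapley value $\int_0^1(1-p)^jZ(p)\,dp$. As in Lemma 3.3, we recover $Z$.

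The probability of independence is a multilinear integer polynomial in the probabilities $y_c$ of being unoccupied. Suppose that we are given positive rational values $y_c$. Take a prime $\ell$ that divides none of their numerators or denominators, and a primitive root $g$. Choose $1\le m_c<\ell$ with $g^{m_c}\equiv y_c$. Then $Z(1-g)$ is the required value modulo $\ell$. Clearing denominators and applying the Chinese remainder theorem gives the value exactly. We can thus evaluate the weighted independence polynomial of $\Gamma_G$ at any positive rational vertex weights.

Give each internal vertex weight $\lambda$, and each original vertex $v$ weight $\prod_{e\ni v}(t_e+1)$. Interpolate to obtain the coefficient of $\lambda^{\sum_e t_e}$. The interior of an edge $e$ has independent sets of size at most $t_e$. The number attaining this size is $t_e+1$, $1$ or $0$ when zero, one or two of its endpoints are occupied, respectively. So the coefficient is $\prod_e(t_e+1)$ times the number of independent sets of $G$.

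We have reduced $L_Y$ to $\mathrm{Shapley}(q)$, and both $\mathrm{Shapley}(q)$ and $\mathrm{PQE}(q)$ to $U_Y$. The claim follows. ∎

## B Details for Section 5

### Proof of Lemma 5.4

Let $\psi_1=\psi,\psi_2,\dots,\psi_m$ be the $A$-factors of $\neg Q$, with coefficients $c_1,\dots,c_m$.

If no database $B$ has $\psi(B_x)=1$ and $\psi(B)=0$, then $\psi\langle D\rangle=\psi(D_x)$, and the claim is trivial. Otherwise, choose such a database $B_0$ of outer facts with a minimal set of endogenous facts, and let $f$ be one of them. Then $u=\psi\langle B_0\rangle$ is one minus the product of their probabilities. So $u$ is nonconstant, and $\partial_f\psi\langle B_0\rangle<0$ on $(0,1)$.

Choose a minimal set $I$ of inner facts with $c_1(I)\ne0$. Turn it into a database $J$ by making its facts endogenous wherever the declarations allow. By minimality, $c_1\langle J\rangle$ is $c_1(I)$ times a product of probabilities. It therefore has constant sign on $(0,1)$.

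For a database $B$ of outer facts, put $v(B)=(\psi_i\langle B\rangle)_i\in\mathbb Q[p]^m$. By multiplicativity, the rational span of these vectors is an algebra. On the union of $J$, $B_0$ and a disjoint copy of $B$, the Shapley oracle gives, up to sign,

$$\int_0^1\sum_ic_i\langle J\rangle\;\partial_f\psi_i\langle B_0\rangle\;v(B)_i\,dp. \tag{4}$$

We claim that the algebra contains an element $h$ whose only nonzero coordinate is the first. By taking products, it suffices to find, for each $i\ne1$, an element with $h_i=0$ and $h_1\neq0$.

Take a set of outer facts on which $\psi_1$ and $\psi_i$ differ. Turn it into a database $B$, again with endogenous facts wherever allowed. By monotonicity, exactly one of $v(B)_1$ and $v(B)_i$ is the constant 1.

- If $v(B)_i=1$, take $h=1-v(B)$.
- If $v(B)_1=1$, use the algebraic dependence of two univariate polynomials to choose a nonzero $F\in\mathbb Q[X,Y]$ with $F(v(B_0)_i,v(B)_i)=0$. Since $v(B)_i\ne1$, we may divide out powers of $Y-1$ and assume $F(X,1)\ne0$. Take $h=F(v(B_0),v(B))$. Then $h_i=0$, and $h_1=F(u,1)\ne0$ because $u$ is nonconstant.

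This proves the claim. Multiplying by $h^2$ in (4), a constant number of oracle calls gives $\int_0^1\omega\,\psi\langle B\rangle\,dp$ for any $B$. Here $\omega$ is a fixed nonzero polynomial that, after a choice of sign, is nonnegative on $[0,1]$.

Let $\mathcal A\subseteq\mathbb Q[p]$ be the algebra spanned by the polynomials $\psi\langle B\rangle$. For each residue modulo $\deg u$ that occurs as a degree in $\mathcal A$, fix an element $b_r\in\mathcal A$ of least degree with that residue. The polynomials $b_ru^j$ have distinct degrees and realize every degree in $\mathcal A$. Those of degree at most $|D|$ therefore form a basis of a space that contains $\psi\langle D\rangle$.

Using $D$, $j$ copies of $B_0$, and the fixed databases that define $b_r$, the oracle gives

$$\int_0^1\omega\,b_ru^j\,\psi\langle D\rangle\,dp.$$

The Gram matrix of the basis under the weight $\omega$ is positive definite. Solving the linear system recovers $\psi\langle D\rangle$ in polynomial time. ∎

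### Proof of Lemma 5.7

Put $K=\mathrm{out}(f)$ and $K'=\mathrm{out}(g)$. Let $J$ and $J'$ consist of the outer facts whose values outside $A$ lie in $K$ and in $K'$, respectively. Let $M$ consist of the remaining outer facts.

**Databases from graphs.** Take a bipartite multigraph without isolated vertices. Use a copy of $K$ and $J$ for each left vertex, and a copy of $K'$ and $J'$ for each right vertex. For each edge, use a copy of $M$ that joins its endpoints and has fresh values elsewhere. Values of $A$ are never renamed.

We also allow *dangling* edges. Such an edge is attached to one vertex only and has fresh values at its other end. It carries a database $X$ with $M_x\subseteq X\subseteq M$.

By the distance assumption, an occurrence of a pattern meets the values of at most one vertex. So a world passes $\psi$ exactly when every vertex passes a local test. This test applies $\psi$ to the facts of the vertex and of its incident edges, with the far ends of the edges kept separate.

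By monotonicity, the local test depends only on the world $I$ of the vertex and on the set $\mathcal S$ consisting of $M_x$ and the worlds of the incident edges. Denote its value by $t_I(\mathcal S)$.

Call a set of worlds of $M$ that contains $M_x$ a *spin*. By Möbius inversion, there are rational weights $d^1$ such that

$$\mathbb E_I\,t_I(\mathcal S)=\sum_{\sigma\supseteq\mathcal S}d^1(\sigma),$$

where $I$ is a random world of $J$. Define $d^0$ in the same way for $J\setminus\{f\}$. Define $e^1$ and $e^0$ for right vertices, with and without $g$.

Expanding every local test expresses $Z$ as a sum over assignments of spins to the vertices. The vertices have the weights just defined, which may be negative. An ordinary edge has weight

$$H(\sigma,\tau)=\Pr[W\in\sigma\cap\tau]>0,$$

where $W$ is a random world of $M$. A dangling edge has weight $w_X(\sigma)>0$, the probability that a random world of $X$ lies in $\sigma$.

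**A submatrix of rank at least two.** The expectation $\mathbb E_I\,t_I(\mathcal S)$ is positive exactly when $t_{J_x}(\mathcal S)=1$, with or without $f$. This holds for $\mathcal S=\{M_x\}$. A maximal such $\mathcal S$ has positive weight under both $d^0$ and $d^1$, so their supports intersect. The same holds for $e^0$ and $e^1$.

Applied to a single edge, the hypothesis $\Delta(D,\{f,g\})\ne0$ says that the $2\times2$ matrix with entries $(d^i)^{\mathsf T}He^j$ is nonsingular. So $H$ has rank at least two on the unions of the supports.

Two positive rank-one submatrices on the same columns that share a row have a rank-one union, and likewise with rows and columns exchanged. Hence, for some $i$ and $j$, the matrix $H$ has rank at least two on $\Sigma\times\Sigma'$, where $\Sigma=\operatorname{supp}d^i$ and $\Sigma'=\operatorname{supp}e^j$. Fix these choices, and write $d$ and $e$ for the weights.

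**A quadratic interaction.** If two spins differ, let $X$ be a minimal world that belongs to exactly one of them. Then $w_X$ differs on the two spins. A suitable product $w$ of powers of the $w_X$ therefore has pairwise distinct positive entries. Call the corresponding set of dangling edges a *bundle*.

A right vertex with $n$ bundles and two ordinary edges acts on its left neighbors by the matrix

$$N_n(\sigma,\sigma')=\sum_{\tau\in\Sigma'}e(\tau)\,w(\tau)^n\,H(\sigma,\tau)H(\sigma',\tau).$$

Each entry is the probability of an event that includes the smallest world, so it is positive.

Let $\tau_1$ maximize $w$ on $\Sigma'$. Let $\tau_2$ maximize $w$ among the columns that are not proportional to column $\tau_1$ on $\Sigma$. Put $x_\sigma=H(\sigma,\tau_2)/H(\sigma,\tau_1)$. This is a nonconstant rational function of $\sigma\in\Sigma$. Collecting the columns proportional to $\tau_1$, we obtain

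$$N_n(\sigma,\sigma')=\alpha_nH(\sigma,\tau_1)H(\sigma',\tau_1)\big(1+\varepsilon_n(x_\sigma x_{\sigma'}+o(1))\big),$$

where $\varepsilon_n\to0$, and both $\alpha_n$ and $\varepsilon_n$ are nonzero for large $n$. It follows that

$$L_n(\sigma,\sigma'):=\log\frac{N_n(\sigma,\sigma)N_n(\sigma',\sigma')}{N_n(\sigma,\sigma')^2}=\varepsilon_n\big((x_\sigma-x_{\sigma'})^2+o(1)\big).$$

The real span of the matrices $L_n$ is finite-dimensional, and therefore closed. So there are a finite set $\mathcal N$ and real numbers $\lambda_n$ such that

$$(x_\sigma-x_{\sigma'})^2=\sum_{n\in\mathcal N}\lambda_nL_n(\sigma,\sigma'). \tag{5}$$

Since the entries of $w$ are distinct, we can also fix $t$ such that

$$\delta(\xi)=\sum_{\sigma\in\Sigma:\ x_\sigma=\xi}d(\sigma)w(\sigma)^t$$

is nonzero for every value $\xi$ of $x$.

**The reduction.** Counting the maximum cuts of a graph $G_0$ is #P-hard [12]. Add a leaf to each vertex of $G_0$ to obtain a graph $G$. Represent each vertex of $G$ by a left vertex with $t$ bundles.

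For each $n\in\mathcal N$, choose positive integers $k_n$ and $l_n$. For every edge of $G$, put $k_n$ copies of the $N_n$ gadget between its endpoints, and attach $l_n$ copies as loops at each endpoint. The resulting value of $Z$ is

$$\sum_{s:V(G)\to\Sigma}\ \prod_vd(s_v)w(s_v)^t\ \prod_{n\in\mathcal N}a_n(s)^{k_n}\,b_n(s)^{l_n},$$

where

$$a_n(s)=\prod_{uv\in E(G)}N_n(s_u,s_v),\qquad b_n(s)=\prod_{uv\in E(G)}N_n(s_u,s_u)N_n(s_v,s_v).$$

These numbers depend only on the *profile* of $s$, which counts the edges carrying each unordered pair of spins. There are polynomially many possible profiles, and $|\mathcal N|$ is constant. Vandermonde interpolation in each exponent therefore gives the total vertex weight of the assignments with each tuple $(a_n,b_n)_{n\in\mathcal N}$.

By (5), this tuple determines the energy

$$\mathcal E(s)=\sum_{uv\in E(G)}(x_{s_u}-x_{s_v})^2.$$

The energy is rational and can be computed from any profile that gives the tuple, so the numbers $\lambda_n$ need not be computed. We thus obtain the total weight at each energy.

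Let $\xi^-<\xi^+$ be the extreme values of $x$. The energy is strictly convex in the value at each vertex. It is therefore maximized exactly when all values lie in $\{\xi^-,\xi^+\}$ and they form a maximum cut of $G$. In such a cut, every added leaf is opposite to its neighbor.

The total weight at the maximum energy is consequently $(\delta(\xi^-)\delta(\xi^+))^{|V(G_0)|}$ times the number of ordered maximum cuts of $G_0$. This weight is nonzero, so we find it at the largest energy of nonzero weight. Dividing by the known factor gives the number of maximum cuts. ∎
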